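# Convergence Beyond Monotonicity: The Exact Range of Exponents in Multiplicative Algorithms for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multiplicative update for Nonnegative Matrix Factorization (NMF) multiplies each entry by a ratio of gradient parts raised to an exponent. Auxiliary functions provide one safe exponent, while local analysis admits exponents up to twice as large. We determine exactly which exponents give global convergence when the other factor is fixed, for every α-divergence with α ≠ 0 and every convex β-divergence. First, we give a convergence principle that does not require descent: the minimum of the auxiliary function can decrease at every step even when the objective increases. It follows that the Euclidean update of Lee and Seung converges to a minimizer for every exponent below two. Second, we prove matching impossibility results by constructing positive data on which the iterates oscillate forever. The resulting threshold is explicit, and it is discontinuous at the Euclidean distance. Third, the principle yields over-relaxed algorithms that update both factors with a convergence guarantee for the objective and need no line search.**

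***Index Terms*—multiplicative, nonnegative, matrix factorization, over-relaxation, auxiliary function, global convergence.**

## I. Introduction

Nonnegative Matrix Factorization is often computed by the multiplicative updates of Lee and Seung [1] or their descendants. Yang and Oja [2] derived such updates for every objective that is a finite sum of monomials. Their procedure builds an auxiliary function with two powers $a>b$ and raises the gradient ratio to the exponent $\eta=1/(a-b)$. It includes the rules for the α-divergence [3] and the β-divergence [4]. Related constructions now cover general tensor contractions [5].

Larger exponents take longer steps at the same cost, so it is natural to ask how large $\eta$ may be. With one factor fixed, convergence of the standard I-divergence and Euclidean updates is classical [6], [7]. For the I-divergence, Iusem [8] proved global convergence when $\eta\le1$ and a local theorem in the over-relaxed case. Badeau et al. [9] used Lyapunov theory to obtain local stability for $0<\eta<2$ for the convex β-divergences. Yang and Oja [2] noted the difficulty of finding the largest stable exponent in general.

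These works leave a gap between the exponents that are globally safe and those that are locally stable. The usual ways of taking longer steps enforce descent, either by staying in a sublevel set of the auxiliary function [4] or by rejecting steps that increase the objective [10]. For the related Sinkhorn iteration, a contraction argument gives an over-relaxed range, but that range depends on the data [11].

This paper closes the gap for the α-divergences and the convex β-divergences. Section II states the classification. Section III proves convergence up to the threshold, including a range in which one step can increase the objective by an arbitrary amount. Section IV proves that the threshold cannot be raised, and Section V discusses what remains open.

## II. Multiplicative Updates and Their Exponent

Let $\mathbf X\approx\mathbf{WH}$, where $\mathbf X$ and $\mathbf H$ are entrywise positive. As in [2], we minimize over $\mathbf W$. The rows decouple, so we consider one row $\mathbf w$ with data $X_j$ and write $y_j=\sum_k w_kH_{kj}$.

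Put $L_c(z)=(z^c-1)/c$ and $L_0(z)=\ln z$. For $z\ne1$, $L_c(z)=\int_1^z x^{c-1}dx$ is strictly increasing in $c$. Up to a positive factor and an additive constant, the divergences in Table I equal

$$\mathcal J(\mathbf w)=\sum_j\big[P_jL_a(y_j)-Q_jL_b(y_j)\big],\qquad b\le1\le a,\quad \sigma:=a-b>0. \tag{1}$$

Each summand has a positive second derivative in $y_j$. We use the parametrization of [2], in which $\beta=1$ is the Euclidean distance and $\beta=0$ is the I-divergence.

**TABLE I. The objectives**

| divergence | $a$ | $b$ | $P_j$ | $Q_j$ |
|---|---|---|---|---|
| $0\le\beta\le1$ | $1+\beta$ | $\beta$ | $1$ | $X_j$ |
| $\alpha>0$ | $1$ | $1-\alpha$ | $1$ | $X_j^\alpha$ |
| $\alpha<0$ | $1-\alpha$ | $1$ | $X_j^\alpha$ | $1$ |

The gradient is $\nabla=\nabla^+-\nabla^-$, where $\nabla_k^+=\sum_jP_jH_{kj}y_j^{a-1}$ and $\nabla_k^-=\sum_jQ_jH_{kj}y_j^{b-1}$. With a prime marking the next iterate, the update with exponent $\eta>0$ is

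$$w_k'=w_k\left(\frac{\nabla_k^-}{\nabla_k^+}\right)^{\eta}. \tag{2}$$

Jensen's inequality gives the auxiliary function of [2],

$$G(\widetilde{\mathbf w},\mathbf w)=\mathcal J(\mathbf w)+\sum_kw_k\left[\nabla_k^+L_a\!\left(\frac{\widetilde w_k}{w_k}\right)-\nabla_k^-L_b\!\left(\frac{\widetilde w_k}{w_k}\right)\right]\ \ge\ \mathcal J(\widetilde{\mathbf w}). \tag{3}$$

Its minimizer in $\widetilde{\mathbf w}$ is $\widehat w_k=w_kg_k$, where $g_k=(\nabla_k^-/\nabla_k^+)^{1/\sigma}$. Setting $\theta=\eta\sigma$, we can write (2) as

$$w_k'=w_k^{1-\theta}\,\widehat w_k^{\,\theta}.$$

The rule of [2] is $\theta=1$. We call an exponent *globally convergent* if the iterates converge to a minimizer of $\mathcal J$ over $\mathbf w\ge0$, for all dimensions, all positive data and all positive starting points.

**Theorem 1:** For an objective in Table I, let

$$\theta^*=\begin{cases}1+\min(\sigma,1/\sigma),& b=1,\\ 1,&0\le b<1,\\ 1+\min(|b|,1/|b|),&b<0.\end{cases}$$

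1) The exponent $\eta=\theta/\sigma$ is globally convergent if and only if $\theta\le\theta^*$ and $\theta<2$.

2) If $\theta^*<\theta<2$, there is a trajectory in a compact subset of the open orthant that does not converge and whose objective stays bounded away from the minimum. For $b=1$ it can be chosen periodic. For $b<1$ such trajectories occur for an open set of data and starting points.

**TABLE II. The globally convergent exponents**

| divergence | exponent in [2] | exact range |
|---|---|---|
| Euclidean ($\beta=1$) | $1$ | $\eta<2$ |
| $0\le\beta<1$ | $1$ | $\eta\le1$ |
| $\alpha<-1$ | $-1/\alpha$ | $\eta\le(1-\alpha)/\alpha^2$ |
| $\alpha=-1$ | $1$ | $\eta<2$ |
| $-1<\alpha<0$ | $-1/\alpha$ | $\eta\le1-1/\alpha$ |
| $0<\alpha\le1$ | $1/\alpha$ | $\eta\le1/\alpha$ |
| $1<\alpha<2$ | $1/\alpha$ | $\eta\le1$ |
| $\alpha=2$ | $1/2$ | $\eta<1$ |
| $\alpha>2$ | $1/\alpha$ | $\eta\le1/(\alpha-1)$ |

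For a scalar problem with minimizer $w^*$, the update is $w'/w^*=(w/w^*)^{1-\theta}$. Hence $\theta<2$ is necessary. If $b=1$ and $\theta>1$, letting $w\to0$ keeps $\mathcal J(w)$ bounded while $\mathcal J(w')\to\infty$. No descent argument can therefore prove Theorem 1.

## III. Convergence up to the Threshold

### A. The envelope of the auxiliary function

Define the *envelope*

$$E(\mathbf w)=\min_{\widetilde{\mathbf w}}G(\widetilde{\mathbf w},\mathbf w),\qquad\text{so that}\qquad\mathcal J(\widehat{\mathbf w})\le E(\mathbf w)\le\mathcal J(\mathbf w).$$

Treating a bound as a function of two arguments is familiar from the EM algorithm [12], and minimized bounds are used as merit functions in proximal methods [13]. The key point here is that the second argument may be moved *past* the first without loosening the bound.

For positive vectors $\mathbf x,\widetilde{\mathbf x}$ and $a>1$, the Jensen upper bound of $(\sum_k\widetilde x_k)^a$ is

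$$B(\widetilde{\mathbf x},\mathbf x)=\Big(\sum_kx_k\Big)^{a-1}\sum_kx_k(\widetilde x_k/x_k)^a .$$

**Lemma 2:** If $x_k'=x_k^{1-\theta}\widetilde x_k^{\,\theta}$ and $0\le\theta\le\min\{a,a/(a-1)\}$, then $B(\widetilde{\mathbf x},\mathbf x')\le B(\widetilde{\mathbf x},\mathbf x)$.

*Proof:* Let $z_k=\widetilde x_k/x_k$, and let $\langle\cdot\rangle$ be the average with weights proportional to $x_k$. Then

$$\frac{B(\widetilde{\mathbf x},\mathbf x')}{B(\widetilde{\mathbf x},\mathbf x)}=\frac{\langle z^\theta\rangle^{a-1}\,\langle z^{a-\theta(a-1)}\rangle}{\langle z^a\rangle}.$$

Both $\theta$ and $a-\theta(a-1)$ lie in $[0,a]$. For $c\in[0,a]$, concavity gives $\langle z^c\rangle\le\langle z^a\rangle^{c/a}$. The ratio is thus at most one. ■

**Theorem 3:** If $b=1$ and $0<\theta\le\theta^*$, then

$$E(\mathbf w)-E(\mathbf w')\ \ge\ \sum_k\nabla_k^-\,\widehat w_k'\left[L_a\!\left(\frac{\widehat w_k}{\widehat w_k'}\right)-L_1\!\left(\frac{\widehat w_k}{\widehat w_k'}\right)\right]\ \ge\ 0 . \tag{4}$$

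*Proof:* Here $\theta^*=\min\{a,a/(a-1)\}$, and $\nabla^-$ does not depend on $\mathbf w$. Up to a constant independent of both arguments,

$$G(\widetilde{\mathbf w},\mathbf w)=\frac1a\sum_jP_j\,B\big((\widetilde w_kH_{kj})_k,(w_kH_{kj})_k\big)-\sum_k\nabla_k^-\widetilde w_k=\sum_k\nabla_k^-\left[\frac{\widehat w_k}{a}\Big(\frac{\widetilde w_k}{\widehat w_k}\Big)^a-\widetilde w_k\right].$$

The first expression and Lemma 2 give $G(\widehat{\mathbf w},\mathbf w')\le G(\widehat{\mathbf w},\mathbf w)=E(\mathbf w)$. By the second, $G(\widehat{\mathbf w},\mathbf w')-E(\mathbf w')$ equals the sum in (4). ■

### B. Convergence of the iterates

The following lemma is proved in Appendix A.

**Lemma 4:** Suppose that along (2), $\|\mathbf w^t\|_1$ stays in a compact subset of $(0,\infty)$ and

$$\sum_t\sum_kw_k^t(\ln g_k^t)^2<\infty. \tag{5}$$

Then $\mathbf w^t$ converges to a minimizer.

*Proof of sufficiency in Theorem 1:*

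**Step 1: Boundedness.** Since $\mathbf H$ is positive, $y_j/\|\mathbf w\|_1$ and $g_k\|\mathbf w\|_1$ lie between positive constants that depend only on the data. Hence

$$\ln\|\mathbf w'\|_1=(1-\theta)\ln\|\mathbf w\|_1+O(1).$$

As $|1-\theta|<1$, the norm stays in a compact subset of $(0,\infty)$. So do $y_j$, $\nabla_k^\pm$, $g_k$, $\rho_k=w_k'/w_k$ and $z_k=\widehat w_k'/\widehat w_k$. It remains to prove (5).

**Step 2: The case $b=1$.** On compact subsets of $(0,\infty)$, $L_a(z)-L_1(z)$ is at least a positive multiple of $(\ln z)^2$. Since $E$ is bounded below, (4) shows that $S_t=\sum_k\widehat w_k^t(\ln z_k^t)^2$ is summable.

We have $\ln g_k'=(1-\theta)\ln g_k+\ln z_k$, so Step 1 gives

$$\sqrt{\widehat w_k'}\,\ln g_k'=\sqrt{\widehat w_k}\,\big[(1-\theta)\ln g_k+O(|\ln z_k|)\big].$$

Thus $N_t=\sum_k\widehat w_k^t(\ln g_k^t)^2$ satisfies $\sqrt{N_{t+1}}\le|1-\theta|\sqrt{N_t}+C\sqrt{S_t}$. It follows that $N_t$ is summable, which proves (5).

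**Step 3: The case $b<1$.** As in [4], we show that the step decreases the auxiliary function. Put $\nu=1/\eta$. By (3),

$$\mathcal J(\mathbf w)-\mathcal J(\mathbf w')\ge\sum_kw_k\nabla_k^+\phi(\rho_k),\qquad\phi(\rho)=\rho^\nu L_b(\rho)-L_a(\rho).$$

The integral formula for $L_c$ gives $\rho^mL_c(\rho)\ge L_{c+m}(\rho)$ for $m\ge0$, strictly if $m>0$ and $\rho\ne1$. Let $\rho\neq1$.

- If $b\ge0$, then $\nu\ge\sigma$, so $\rho^\nu L_b>L_{b+\nu}\ge L_a$.
- If $b<0$, then $a=1$ and $\nu\ge\max(1,|b|)$, so $\rho^\nu L_b=\rho^{\nu-|b|}L_{|b|}\ge L_\nu\ge L_1$. Equality throughout would require $\nu=|b|=1$, that is, $\theta=2$.

Thus $\phi(\rho)>0$ for $\rho\ne1$. Moreover, $\phi(\rho)=(\nu-\sigma/2)(\ln\rho)^2+O(|\ln\rho|^3)$ with $\nu>\sigma/2$. Hence $\phi(\rho_k)$ is at least a positive multiple of $(\ln g_k)^2$, and summing over $t$ proves (5). ■

### C. Updating both factors

For the Euclidean distance, Theorem 3 allows a different exponent in $(0,2]$ at every step. Any number of such steps followed by one ordinary step cannot increase the objective, because

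$$\mathcal J(\widehat{\mathbf w}^t)\le E(\mathbf w^t)\le E(\mathbf w^0)\le\mathcal J(\mathbf w^0).$$

Alternating such blocks between $\mathbf W$ and $\mathbf H$ gives a monotone NMF algorithm that never tests the objective. One can also over-relax at every iteration, by applying the same idea to the joint auxiliary function of Marmin et al. [14].

**Corollary 5:** Let $0<\eta<2$. From positive $\mathbf W,\mathbf H,\widehat{\mathbf W},\widehat{\mathbf H}$, repeat in order

$$\widehat W_{ik}\leftarrow\frac{W_{ik}(\mathbf X\widehat{\mathbf H}^T)_{ik}}{\sum_j(\mathbf{WH})_{ij}\widehat H_{kj}^2/H_{kj}},\qquad\widehat H_{kj}\leftarrow\frac{H_{kj}(\widehat{\mathbf W}^T\mathbf X)_{kj}}{\sum_i(\mathbf{WH})_{ij}\widehat W_{ik}^2/W_{ik}},$$

$$W_{ik}\leftarrow W_{ik}^{1-\eta}\widehat W_{ik}^{\,\eta},\qquad H_{kj}\leftarrow H_{kj}^{1-\eta}\widehat H_{kj}^{\,\eta}.$$

Then $\|\mathbf X-\widehat{\mathbf W}\widehat{\mathbf H}\|_F^2$ converges.

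*Proof:* Put $x_{ijk}=W_{ik}H_{kj}$, $\widehat x_{ijk}=\widehat W_{ik}\widehat H_{kj}$ and $e_{ijk}=\ln(\widehat x_{ijk}/x_{ijk})$. Replacing each $(\widehat{\mathbf W}\widehat{\mathbf H})_{ij}^2$ by its bound $B$ turns the objective into $\Psi=\|\mathbf X-\widehat{\mathbf W}\widehat{\mathbf H}\|_F^2+\Delta$, where

$$\Delta=\sum_{ijkl}\widehat x_{ijk}\widehat x_{ijl}\big[\cosh(e_{ijk}-e_{ijl})-1\big]\ge0 .$$

The first two updates minimize $\Psi$ in $\widehat{\mathbf W}$ and in $\widehat{\mathbf H}$. The last two together multiply every $e_{ijk}$ by $1-\eta$, and hence multiply $\Delta$ by at most $(1-\eta)^2$. So $\Psi$ decreases to a limit and $\Delta\to0$. ■

## IV. Non-Convergence above the Threshold

Assume $\theta^*<\theta<2$ and put $\delta=\theta-1\in(0,1)$. A coordinate far below its equilibrium overshoots by the fraction $\delta$ of its logarithmic distance. We build a unit that uses bounded inputs to prepare a very large overshoot, and then converts the overshoot into a pulse. In a ring of such units, the pulses supply the inputs.

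### A. The max-plus limit

We use the limit known as ultradiscretization [15]. A *network* consists of real variables $\omega_k$ and of columns $j$. A column has *weights* $\pi_j,\xi_j$ and *offsets* $h_{kj}$, all in $\mathbb R\cup\{-\infty\}$. Its *members* are the variables with finite offset, and its *level* is $\ell_j=\max_k(h_{kj}+\omega_k)$. It makes each member

$$\text{a P-offer }\ \pi_j+h_{kj}+(a-1)\ell_j\qquad\text{and a Q-offer }\ \xi_j+h_{kj}+(b-1)\ell_j .$$

Let $p_k$ and $q_k$ be the largest offers of each kind to variable $k$. Smaller offers are called *inactive*. The dynamics is

$$\omega_k'=\omega_k+\eta(q_k-p_k). \tag{6}$$

A *P-column* has $\xi_j=-\infty$, a *Q-column* has $\pi_j=-\infty$, and a *balanced* column has $\pi_j=\xi_j$. A *private* column has one member. Offsets of members are zero unless specified. If one balanced column supplies both maxima, then $\omega_k'=\omega_k-\theta\ell_j$.

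**Lemma 6:** Suppose all $\ell_j,p_k,q_k$ are finite. For each $\lambda>0$ there are positive data such that (2), in the coordinates $w_k=e^{\lambda\omega_k}$, equals (6) plus an error $O(1/\lambda)$. The error is continuous, and its bound is uniform, on any prescribed bounded set of variables and finite parameters. The bound persists under small relative changes of the data.

*Proof:* Replace $-\infty$ by a number so negative that no maximum changes on the bounded set. Put $H_{kj}=e^{\lambda h_{kj}}$, $P_j=e^{\lambda\pi_j}$ and $Q_j=e^{\lambda\xi_j}$. A sum of $n$ positive terms lies between its largest term and $n$ times that term, which gives the error bound.

Multiplying column $j$ of $\mathbf H$ by $z$, and dividing $P_j$ by $z^a$ and $Q_j$ by $z^b$, leaves $\nabla^\pm$ unchanged. We can thus arrange $P_j=1$, or $Q_j=1$ when $b=1$. The other weight then defines $X_j$ through Table I. ■

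### B. Units and rings

Below, a *constant* depends only on $a,b,\eta$, and $U$ is an integer that is sufficiently large relative to all constants. Put

$$K=\frac4{\delta(1-\delta^2)},\qquad\kappa=\frac K\eta .$$

A *unit* is a network with two special features.

- It has balanced *input columns* of a common weight $M$. The maximum defining the level of such a column includes an external term $d(t)\in[-1,1]$.
- It has a *clock* variable $c$. We write $M_c=M+C_c$, where the constant $C_c$ is at least $2+\sigma+\kappa+\sigma K$.

Each unit below has a reference trajectory on which the input levels lie in $[-1,1]$, both maxima of the clock are at least $M_c-\kappa-\sigma K$, and

$$|c(t)|\le K,\qquad c(2)>0,\qquad c(t)\le c(2)-4\ \text{ at all other phases }t. \tag{7}$$

A *ring* consists of $T$ copies of a unit, one in each phase modulo $T$. We remove the external terms and make all $T$ clocks members of every input column. The offset of a clock is $d(t)-c(2)$, where $t$ is the phase of the column's copy when that clock has phase 2.

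By (7), the maximum of the clock terms reproduces $d(t)$. If the clocks have errors at most $\varepsilon$, so do the inputs. The new offers to the clocks are at most $M+1+\sigma$, so they are inactive with margin one, whatever the value of $T$.

### C. The case $b=1$

Here $\sigma=a-1$ and $\delta>\min(\sigma,1/\sigma)$, so $\sigma\ne1$.

**Step 1: A periodic overshoot.** Take variables $u,s$ in a balanced column of weight $0$, with level $\ell=\max(u,s)$. Let $s$ also belong, with offset $-3$, to an input column of weight $M=3+3\sigma$. For $s<2$,

$$u'=u-\theta\ell,\qquad s'=s-\theta\max(d,\ell-3). \tag{8}$$

Start from $u(0)=U_1:=\delta U-1$ and $s(0)=-U$. Keep $d=0$ until a time $t_1$ with $\delta^{t_1}U_1\le1$. Up to that time, $s\le-U$ and $u(t)=(-\delta)^tU_1$.

As long as $\ell\le1$, the input can steer $s$ along any path with steps of size at most one. Let $s$ rise to $-1$ and then take the values

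$$0,\ \underbrace{\gamma,\dots,\gamma}_{n},\ 0,-1,\dots,-U,\ -U,\qquad\gamma\in[1/2,1].$$

Call the last two times $T-1$ and $T$.

Before the plateau at height $\gamma$ we have $|u|\le1$, and $u$ enters the plateau in $[-1,0]$. While $u<s$, it changes by $-\theta s$ at each step. So $n$ and $\gamma$ can be chosen to make $u(T-1)=-U-1$. The inequality $u<s$ does hold from the plateau through time $T-1$, since $u$ decreases on the plateau and afterwards is nondecreasing with final value $-U-1$. Finally, $u(T)=-U-1+\theta U=U_1$. The motion is periodic, and $\ell\ge-U$ throughout.

**Step 2: Driving the clock.** We want $c(t)=-K(-\delta)^{t-1}$ for $1\le t\le T$, with $c(0)=c(T)$. This satisfies (7). Give $c$ a private balanced column of weight $M_c$. Add a P-column of weight $\pi$ with members $c$ and $u$, the latter with offset $h$, where

$$h=\begin{cases}2K-U_1,&\sigma<1,\\ U,&\sigma>1,\end{cases}\qquad\pi+\sigma(h+U_1)=M_c+\frac{K+c(0)}\eta .$$

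Since $h+U_1\ge2K$, we have $\pi<M_c$.

At phase 0, the offer of this column to $c$ exceeds the private offer $M_c+\sigma c(0)$, because $K>\delta c(0)$. It yields $c(1)=-K$. At every other phase $u\le\delta U_1$, so the offer $\pi+\sigma\max(c,h+u)$ is inactive and $c'=-\delta c$.

The offer to $u$ is $\pi+h+\sigma\max(c,h+u)$.

- If $\sigma<1$, it is at most $-\delta U+O(1)<-\sigma U\le\sigma\ell$.
- If $\sigma>1$, then $\max(c,U+u)\le K+U+\ell$, so it is at most $\sigma\ell-(\sigma\delta-1)U+O(1)<\sigma\ell$.

In both cases it is inactive, and (8) is unchanged. This is where $\theta>\theta^*$ is used.

**Step 3: An exact cycle.** Form the ring and apply Lemma 6. We seek a trajectory of (2) in which all copies follow one $T$-periodic profile $(u,s,c)$, shifted in time. The numbers $d(t)$ and $\pi$ are adjustable parameters. Near the reference, the conditions are (8) and the clock equations, with additive errors $\mathbf e\in\mathbb R^{3T}$. These errors depend continuously on the profile and parameters, and are $O(1/\lambda)$.

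For any prescribed small $\mathbf e$, the equations can be solved as follows.

1) Keep $u(0)$, $s(0)$ and $c(1)$. Run $c$ forward to time $T$, and run $u,s$ forward to time $t_1$ with $d=0$.
2) For $t>t_1$, keep the reference values of $s$ except for the height $\gamma$. Then $u(T)$ is locally affine in $\gamma$ with slope $-\theta n$. Choose $\gamma$ so that $u(T)=u(0)$.
3) Choose $d(t)$ for $t\ge t_1$ to satisfy the equations for $s$. Choose $\pi$ to satisfy the clock equation at phase 0.

This solution is continuous in $\mathbf e$ and equals the reference at $\mathbf e=0$. Map $\mathbf e$ to the actual error of this solution. For large $\lambda$, this is a continuous self-map of a small cube. Brouwer's theorem gives a fixed point, which is a nonconstant periodic trajectory of (2).

### D. The case $b<1$

**Step 1: Preparing the overshoot.** Now a column at a low level makes large Q-offers to its members. We therefore lower the level by passing it down a staircase of variables. Put $b^-=\max(-b,0)$ and $M=b^-U+3\sigma+2$. Take variables $u,s_0,\dots,s_{U+1}$ and the following columns:

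- a balanced *main column* of weight $0$ and level $\ell$, containing $u$, and each $s_i$ with offset $1-i$;
- a private Q-column of $u$, with weight $a-1+(1-b)u^*$;
- for each $i$, an input column containing $s_i$, with input $d_i(t)$.

The *rest state* is $u=u^*$, $s_i=0$, with all $d_i=-1$. Appendix B proves the following.

**Lemma 7:** Let $C_1\ge1$ be a constant. Allow $u$ to receive an additional Q-offer that never exceeds $-2\sigma-1-C_1/\eta$. There are $u^*$ and inputs, equal to $-1$ outside a finite time interval, such that the trajectory starting at rest has these properties.

1) Always $s_i\le1$. On an interval $I$ of at least $U$ instants ending at $t=-1$, we have $\ell=-U$. Before $I$, $\ell\ge1-U$, and after $I$, $\ell\ge-\delta U$.
2) $u(-1)=-U$, $u(0)=\delta U$, and $u(t)\le\delta U-C_1$ for $t\ne0$.
3) The trajectory converges to rest. Near rest the map is affine, independent of the inputs, and has spectral radius below one.

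**Step 2: Driving the clock.** The clock starts at $0$. Since $\theta>\theta^*$, at least one of two cases holds.

*(Case 1) $\delta>b^-$.* Put $C_2=1+\kappa/(1-b)$ and $C_1=C_2+K+1$. Give $c$ a private P-column of weight $M_c$ and a private Q-column of weight $M_c-\kappa$. Add a shared Q-column of weight $M_c$, containing $c$, and $u$ with offset $C_2-\delta U$.

For $t\ne0$, the term of $u$ in the shared column is at most $-K-1$. The level is then $c$, and $c'=-\delta c$. At $t=0$ the level is $C_2$, so the private Q-offer wins and $c'=-\delta c-K$. Hence $c(t)=-K(-\delta)^{t-1}$ for $t\ge1$, and (7) holds.

The new offer to $u$ is at most

$$M_c+C_2-\delta U+\sigma K=-(\delta-b^-)U+O(1),$$

as permitted by Lemma 7.

*(Case 2) $b<0$ and $\delta|b|>1$.* Here $a=1$ and $\sigma=1+|b|$. Put $C_1=1$ and

$$F=\frac{C_c+\kappa+5\sigma+2}{\delta|b|-1},\qquad V=\delta F-1,\qquad M_v=|b|U-F-\sigma-1,\qquad\gamma=\frac F{\theta|I|}<1 .$$

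Then $M_v+|b|V=M_c+\kappa$. Choose $C_c$ so large that $\delta V>1$ and $\sigma(1-\delta^2)V>\kappa+\sigma K$.

Give $c$ a private balanced column of weight $M_c$. Add a variable $v$, initially $0$, that belongs to three columns:

- a private P-column of weight $M_v$;
- a Q-column of weight $M_v$ that also contains $c$ with offset $-V$;
- the main column, with offset $M_v-\sigma(U-\gamma)$.

While $v\le F$, its term in the main column is below $-U-1$ and does not affect $\ell$. With $z=\max(v,c-V)$,

$$v'=v-\theta\min(z,\ \ell+U-\gamma),$$

and the clock receives the extra Q-offer $M_c+\kappa-\sigma(z+V)$.

Before $I$, $v=0$. During $I$ it rises by $\theta\gamma$ per step, so $v(0)=F$. For $t\ge0$ we have $\ell+U-\gamma>F$. Thus $v(1)=-V-1$. At $t=1$ we get $z=c-V$, so the extra offer wins and $c'=-\delta c+K$. For $t\ge2$,

$$v(t)=(-\delta)^{t-2}(\delta V-1),\qquad c(t)=K(-\delta)^{t-2}.$$

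Indeed, for $t\ne1$ we have $v\ge-\delta^2V$. By the choice of $C_c$, this makes $z=v$ and the extra offer inactive. Again (7) holds, and $v'=-\delta v$ near rest.

**Step 3: Closing the ring.** Let the reference and its inputs be at rest up to time $-t_0$, and use the phases $-t_0,\dots,T-t_0-1$. The *error* of a copy is its distance from the reference at its phase.

The comparisons that determine the clock have positive margins, uniformly in $t$. So there is $\tau\in(0,1)$, independent of $T$, with this property: while all errors are at most $\tau$, each clock obeys $c'=-\delta c$ plus its prescribed jump $\mp K$, up to the additive error of Lemma 6.

The map on the other variables is Lipschitz. After decreasing $\tau$, it is also a contraction in a suitable norm from some phase on, by Lemma 7. Hence there are $C_0\ge1$ and $\bar\mu<1$, independent of $T$, for which the following holds. If clock errors and additive errors are at most $\varepsilon$, then a copy with error $\varepsilon'$ has error at most

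$$C_0(\bar\mu^{\,n}\varepsilon'+\varepsilon)$$

after $n$ further steps of the same period, provided $C_0(\varepsilon'+\varepsilon)\le\tau$.

Put $\varepsilon_1=\tau/(2C_0)$ and $\varepsilon=\varepsilon_1/(4C_0)$. Choose $T$ so that $C_0\bar\mu^T\le1/4$ and the reference at time $T-t_0$ is within $(1-\delta)\varepsilon/2$ of rest. Then choose $\lambda$ so that the additive errors are below $(1-\delta)\varepsilon/2$.

Start with all errors below $\varepsilon$. Clock errors remain at most $\delta\varepsilon+(1-\delta)\varepsilon=\varepsilon$, even when a new period begins. Each copy begins its first full period with error at most $2C_0\varepsilon+\varepsilon\le\varepsilon_1$. It begins each later period with error at most $\varepsilon_1/4+C_0\varepsilon+\varepsilon\le\varepsilon_1$. By induction, all errors stay at most $\tau$ forever. This holds for an open set of starting points and, by Lemma 6, of data.

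### E. Completion of the proof

In both constructions the trajectory stays in a compact subset of the open orthant. At every step, one copy of $u$ moves by nearly $\theta U$, so no limit point is a fixed point. In particular, the trajectory does not converge. Every positive minimizer is a fixed point, so $\liminf_t\mathcal J(\mathbf w^t)>\min\mathcal J$. This proves Theorem 1. ■

## V. Discussion

Within the two families, monotonicity can be given up exactly when the negative monomial is linear. For $b<1$, every globally convergent exponent is also a descent exponent. For $b=1$, there is a further range without descent, and the envelope certifies all of it. In particular, the threshold jumps from one to two at the Euclidean distance.

The additional range has a concrete benefit. At a positive Euclidean minimizer with $\mathbf H$ of full row rank, the Jacobian of (2) has eigenvalues $1-\eta\lambda_i$ with $\lambda_i\in(0,1]$. On ill-conditioned problems, a suitable exponent near two therefore almost halves the asymptotic number of iterations.

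The counterexamples are large and have a wide dynamic range. They rule out general guarantees, but do not indicate how often failure occurs in practice.

Theorem 1 concerns one factor with the other fixed. Section III-C gives two safe ways to update both, but plain alternation of single Euclidean steps with $1<\eta<2$ is not settled here. Nor do we treat the nonconvex β-divergences, the quadratic factorizations of [2], or the dual I-divergence ($\alpha=0$), whose update is not of the form (2).

## Appendix A: Proof of Lemma 4

The quantities $y_j$, $\nabla_k^\pm$ and $g_k$ stay in compact subsets of $(0,\infty)$. By (5), $\mathbf w^{t+1}-\mathbf w^t\to0$, and each limit point satisfies $w_k\nabla_k=0$ for all $k$. Such a point minimizes $\mathcal J$ among the nonnegative vectors that vanish outside its support. By strict convexity in $\mathbf y$, the support determines $\mathbf y$. Thus $\mathbf y^t$ has finitely many limit points and vanishing steps, so it converges to some $\mathbf y^*$.

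Consequently $g_k^t\to g_k^*$, and boundedness of $w_k^t$ forces $g_k^*\le1$. Every limit point therefore satisfies the KKT conditions and is a minimizer. Coordinates outside $\mathcal A=\{k:g_k^*=1\}$ decay geometrically.

Fix a limit point $\mathbf w^*$. Following the entropy arguments of [6], [7], put

$$\Phi(\mathbf w)=\sum_{k\in\mathcal A}\nabla_k^{+*}\Big(w_k^*\ln\frac{w_k^*}{w_k}-w_k^*+w_k\Big),$$

where stars denote values at $\mathbf w^*$ and $0\ln0=0$. With $\rho_k=g_k^\theta$,

$$\Phi(\mathbf w')-\Phi(\mathbf w)=\sum_{k\in\mathcal A}\nabla_k^{+*}\big[(w_k-w_k^*)\ln\rho_k+w_k(\rho_k-1-\ln\rho_k)\big].$$

The second terms are summable in $t$ by (5). Let $D=\|\mathbf y-\mathbf y^*\|$. For $k\in\mathcal A$ we have $\nabla_k^{+*}\ln\rho_k=-\eta\nabla_k+O(D^2)$. Strong convexity in $\mathbf y$ on compact sets gives

$$\sum_k(w_k-w_k^*)(\nabla_k-\nabla_k^*)\ge c_0D^2$$

for some $c_0>0$, and the terms with $k\notin\mathcal A$ are summable in $t$. Hence

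$$\Phi(\mathbf w^{t+1})-\Phi(\mathbf w^t)\le-\big(\eta c_0-C\|\mathbf w^t-\mathbf w^*\|\big)D_t^2+\epsilon_t,\qquad\epsilon_t\ge0,\quad\sum_t\epsilon_t<\infty .$$

For large $t$, a small value of $\Phi(\mathbf w^t)$ makes the bracket positive. Choose a late time at which both $\Phi$ and the tail of $\sum\epsilon_t$ are as small as desired. By induction, $\Phi$ stays below their sum. Therefore $\Phi(\mathbf w^t)\to0$ and $\mathbf w^t\to\mathbf w^*$. ■

## Appendix B: Proof of Lemma 7

**Step 1: The equations.** Suppose $s_i\le1$. Its input column makes offers in $[M-\sigma,M+\sigma]$. If $\ell\ge-1-i$, the main Q-offer to $s_i$ is at most $b(1-i)+2(1-b)<M-\sigma$. If $\ell\le2$, the main P-offer is at most $1+2\sigma<M-\sigma$. Hence

$$s_i'\le s_i-\theta\max(s_i,d_i)\quad\text{if }\ell\ge-1-i,\quad\text{with equality if also }\ell\le2. \tag{9}$$

If only $\ell\ge-U$ is known, the main Q-offer is at most $1+\sigma U$, so

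$$s_i'\le s_i+2U+4. \tag{10}$$

The additional offer to $u$ is inactive when $\ell\le2$. When it is not inactive, $\ell>2$ and $u'\le u-C_1$. Without it, $x=u-u^*$ obeys

$$x'=\max\{x-\theta\ell,\ \mu x+\eta(a-1)(1-\ell)\},\qquad\mu=1-\eta(1-b)\in(-1,1). \tag{11}$$

We will have $u^*\le-U$. The private offer is then inactive whenever $\ell=u$, in which case (11) reads $u'=-\delta u$.

**Step 2: The inputs.** Put $t_1=\lceil U/(1-\delta)\rceil$. Define, for $i=U+1,\dots,1$ in turn,

$$n_i=U+2+(2U+4)\Big(t_1+\sum_{m>i}n_m\Big).$$

Let $I_1,\dots,I_{U+1}=I$ be consecutive intervals of these lengths, ending at $-1$, and let $I_0$ contain all earlier times. For $i\le U$, put $d_i=1$ from the last instant of $I_i$ through time $t_1-1$. All other inputs equal $-1$. We verify the trajectory by induction on time.

**Step 3: Times $t<0$.** We claim that $\ell=1-i$ on $I_i$. By (9), $s_i=0$ through the end of $I_i$. For $i\le U$, it then falls by $\theta>1$ per step throughout $I_{i+1}$, so its term lies below that of $s_{i+1}$. By (10) and the choice of $n_{i+1}$, it remains at most $-U-2$ after $I_{i+1}$ and through time $t_1$, as long as $\ell\ge-U$.

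With these levels, (11) gives $x=0$ on $I_0$, and $x$ is nondecreasing from there through time $-1$. The value $x(-1)$ does not depend on $u^*$. Define $u^*=-U-x(-1)$. Then $u\le-U\le\ell$ for $t<0$, which confirms the claim. Also $u(-1)=\ell(-1)=-U$, so $u(0)=\delta U$.

**Step 4: Times $0\le t\le t_1$.** By (9), $s_{U+1}\le\delta$. All staircase terms are therefore at most $1-U<-\delta U$, and $\ell=u$ while $|u|\le\delta U$. Either $u'=-\delta u$, or $u>2$ and $-\delta u\le u'\le u-C_1$. Thus

$$|u'|\le\max(\delta|u|,\ |u|-C_1).$$

It follows that $|u(t)|\le\delta U-C_1$ for $1\le t\le t_1$, and that $|u(t_1)|\le1$.

**Step 5: Times $t\ge t_1$.** The following conditions hold at $t_1$:

$$s_i\le\delta\ \text{ for all }i,\qquad|x|\le1-u^*,\qquad\max(s_0,s_1,u)\ge-1 .$$

They imply $u\le1$ and $-1\le\ell\le2$. We check that they persist.

- By (9), $s_i'=s_i-\theta\max(s_i,-1)$. This map preserves both $(-\infty,\delta]$ and $[-1,\delta]$, and all its trajectories tend to $0$.
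- The first entry in (11) is at most $1-u^*$, since $u-\theta\ell\le-\delta\ell\le1$. The second has modulus at most $|\mu||x|+4\le1-u^*$.
- If $s_0,s_1<-1$, all staircase terms are negative and $|u|\le1$. Then $u'\ge u-\theta\max(u,0)\ge-1$.

Hence $s_i\to0$ and $\ell\to1$. For large $t$, (11) gives $|x'|\le\max(|x|-1,\ |\mu||x|+o(1))$, so $x\to0$. Near rest the map is

$$s_i'=-\delta s_i,\qquad x'=\mu x-\eta(a-1)s_0,$$

which has spectral radius below one. ■
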